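\documentclass[prx,aps,reprint]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Sdot}{\dot S}
\newcommand{\Sh}{\hat S}
\newcommand{\Qm}{\mathsf Q}

\begin{document}

\title{Certifying entropy production from a single steady-state trajectory without mixing assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entropy production is commonly inferred by fitting a time-asymmetric observable to one trajectory of a system whose relaxation time is unknown. We show that rigorous lower bounds do not require this time. Consider any stationary Markov process with time-even variables, some of which may be hidden, and cut its trajectory into consecutive clips. We prove that, for any fixed observable, the orientations of the clips obey the exponential bounds of independent coin tosses. This gives a fluctuation inequality between inferred and actual entropy production, valid for any fixed duration, frame rate and time-uncorrelated measurement noise. Each nat of information used in a fit can inflate the mean estimate by at most $4k_B$. One lower confidence bound holds for all such systems, and it asymptotically attains the entropy production rate of every ergodic, fully recorded one. For continuously recorded Brownian dynamics, we bound the error on the currents given by Stochastic Force Inference, under a condition on the empirical Gram matrix. We also find two asymptotically sharp detection thresholds, in the worst case over hidden variables: the resolved dissipation must reach $4k_B\log K$ for $K$ candidate currents, and $2k_B$ per degree of freedom for a basis that is orthonormal along the trajectory.
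\end{abstract}

\maketitle

Broken detailed balance reveals activity in systems as different as beating flagella~\cite{battle} and the human brain~\cite{lynn}, and entropy production measures its strength~\cite{seifert}. This quantity is seldom accessible to calorimetry. One records a trajectory instead, and searches a family of observables for the one that best separates the recording from its time reverse. The family may consist of histograms~\cite{roldan}, currents~\cite{li,otsubo} or neural networks~\cite{kim,seif}. Such a search finds some asymmetry even at equilibrium, so one needs to know how much of the result is real.

Frishman and Ronceray~\cite{FR} proposed a simple answer for their method, Stochastic Force Inference (SFI). They argued that a few $k_B$ of dissipation per fitted parameter suffice, and observed that the method works on trajectories that have not explored the steady state. They presented this error estimate as heuristic, and the obstacle to a proof is specific to currents. The noise on an inferred force is a martingale, which can be controlled without mixing~\cite{simchowitz}. The phase space velocity also depends on the stationary density, which a short trajectory does not reveal. Existing concentration inequalities for currents~\cite{bakewell,bebon,bebonrohde} compare a prescribed observable with its steady-state mean, and their explicit forms involve a spectral gap or a Poincar\'e constant. These constants are rarely known, and one slow hidden variable can make the bounds arbitrarily weak.

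Here we remove the relaxation time from the problem, by comparing the estimate with the entropy produced along the recorded trajectory itself. The main result is an inequality for the orientations of successive pieces of any stationary Markov trajectory (Sec.~\ref{sec:clips}). It yields confidence bounds for arbitrary fitted models (Sec.~\ref{sec:inferred}). We then turn to Brownian dynamics, where we bound the error of SFI (Sec.~\ref{sec:brownian}) and determine how much dissipation is needed, in the worst case, to detect a current (Sec.~\ref{sec:thresholds}).

We consider throughout a stationary Markov process whose variables are even under time reversal, as in overdamped Langevin and Markov jump dynamics. The observer need not see, or know of, all these variables. The duration $\tau$ is fixed in advance, and $k_B=1$.

\section{The direction of time in a sequence of clips}
\label{sec:clips}

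Cut the trajectory into $n$ consecutive clips $\gamma_1,\dots,\gamma_n$ of duration $\Delta t=\tau/n$. Let $\bar\gamma$ be the clip $\gamma$ played backward, and write $\bar w(\gamma)=w(\bar\gamma)$ for any function $w$. Let $\mu$ be the law of one clip and $\bar\mu$ that of its reverse. We set
\begin{equation}
p=\frac{\dd\mu}{\dd(\mu+\bar\mu)},\qquad p+\bar p=1,\qquad s=\log\frac{p}{\bar p}.
\end{equation}
Then $s(\gamma)$ is the entropy produced during the clip. The total $\Delta S=\sum_i s(\gamma_i)$ has mean $\Sdot\tau$~\cite{seifert}. If a clip is known only up to its orientation, $p(\gamma)$ is the probability that it occurred as $\gamma$ rather than $\bar\gamma$~\cite{jarzynski}. At equilibrium, $p=1/2$.

This setting includes imperfect data. Suppose that regularly spaced frames show some function of the state, with errors drawn independently at each frame from a fixed, possibly state-dependent law. We regard the frames as part of the clip, and a frame shared by two clips as part of the state at their junction. The clips remain Markovian. The error law cancels from the ratio of forward and backward probabilities, so $s$ is unchanged.

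\begin{theorem}\label{thm:main}
Let $w\ge0$ be a measurable function of a clip such that $pw+\bar p\bar w\le1$. Then, for every $n$,
\begin{equation}
\Big\langle\prod_{i=1}^n w(\gamma_i)\Big\rangle\le1. \label{eq:main}
\end{equation}
\end{theorem}

The hypothesis says that $w$ has mean at most one over the two orientations of each clip. Equation~\eqref{eq:main} would therefore be immediate if the orientations were independent given the unoriented clips. They are far from independent: clips must join end to end, so one orientation typically determines all the others. The product is not in general a supermartingale either. The proof (Appendix~\ref{app:main}) uses Berger's power inequality for the numerical radius of an operator~\cite{berger}.

For example, a stationary reversible chain increases a given function of its state $n$ times in a row with probability at most $2^{-n}$. Time-reversal symmetry of the recording alone does not imply Eq.~\eqref{eq:main}. A particle that coasts around a ring, in a direction chosen once by a fair coin, gives a symmetric recording in which all clips are clockwise with probability $1/2$. The theorem shows that no equilibrium system with even hidden variables can imitate it.

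\section{Inferred and actual entropy production}
\label{sec:inferred}

A \emph{classifier} is a guess for $p$, that is, a function $q\ge0$ with $q+\bar q=1$. In practice it depends only on the recorded part of the clip. We define its inferred entropy production as
\begin{equation}
\Sh(q)=4\sum_{i=1}^n\log 2q(\gamma_i). \label{eq:score}
\end{equation}
Maximizing $\Sh$ amounts to logistic regression on the direction of time. We write $S_*=\Sh(p)$, which vanishes at equilibrium.

\begin{theorem}\label{thm:ft}
We have $\av{S_*}\le\Sdot\tau$. For every fixed classifier $q$ and every $0<\beta<1$,
\begin{align}
\av{e^{(\Sh(q)-S_*)/4}}&\le1, \label{eq:ft1}\\
\av{e^{\beta(1-\beta)\Sh(q)-\beta\Delta S}}&\le1. \label{eq:ft2}
\end{align}
If a classifier $q_\theta$ is selected from a measurable family by any procedure applied to the recording $Y$, then
\begin{equation}
\big\langle\Sh(q_\theta)\big\rangle\le\Sdot\tau+4\,I(\theta;Y), \label{eq:second}
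\end{equation}
where $I$ is the mutual information in nats.
\end{theorem}

The proof is in Appendix~\ref{app:inferred}. For the uninformative guess $q=1/2$, Eq.~\eqref{eq:ft2} reduces to $\av{e^{-\beta\Delta S}}\le1$, a consequence of the integral fluctuation theorem. For other guesses it ties the unobserved $\Delta S$ to a number computed from the data. Equation~\eqref{eq:second} bounds overfitting: one nat extracted from the recording can account for at most $4k_B$ of spurious dissipation.

Confidence bounds follow from Markov's inequality and a union bound. Fix in advance a list of classifiers $q_k$ and description lengths $L_k$ with $\sum_ke^{-L_k}\le1$. The list could contain all networks of a given architecture with finite-precision weights. Fix $\beta$, and set $\ell=\log(1/\delta)$. With probability at least $1-\delta$,
\begin{equation}
\Delta S\ \ge\ (1-\beta)\Sh(q_k)-\frac{L_k+\ell}{\beta}\quad\text{for all }k. \label{eq:conf}
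\end{equation}
The classifier can thus be trained and evaluated on the same trajectory. At equilibrium, the probability that some $\Sh(q_k)$ exceeds $4(L_k+\ell)$ is at most $\delta$.

The score in Eq.~\eqref{eq:score} saturates when a single clip dissipates many $k_B$. Another choice of weight in Theorem~\ref{thm:main} removes this loss. Let $\nu$ and $\bar\nu$ be the laws of a recorded clip and of its reverse.

\begin{theorem}\label{thm:universal}
Fix $\delta\in(0,1)$, $\Delta t$ and the space of recorded clips. There is a statistic $S_\delta$ of the recording, the same for all systems, with two properties.

(a) For every stationary Markov system and every $n$, we have $\Delta S\ge S_\delta$ with probability at least $1-\delta$.

(b) If the recorded clips form an ergodic sequence, then almost surely
\begin{equation}
\liminf_{n\to\infty}\frac{S_\delta}{\tau}\ge\frac{D_{\rm KL}(\nu\|\bar\nu)}{\Delta t}.
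\end{equation}
\end{theorem}

The right-hand side is the usual Kullback-Leibler measure of the irreversibility visible in a clip~\cite{roldan}. It equals $\Sdot$ when the whole path is recorded. Hence all of this irreversibility can eventually be certified, and the observer never has to decide whether the system has relaxed.

\section{Inferring currents in Brownian dynamics}
\label{sec:brownian}

We now consider the It\^o equation
\begin{equation}
\dd x=(F+\nabla\!\cdot\!D)\,\dd t+\sqrt{2D}\,\dd W \label{eq:langevin}
\end{equation}
on a product of lines and circles of any dimension. We assume that $F(x)$ and $D(x)$ are smooth, that $D$ is positive definite, and that the process is nonexplosive and stationary, with density $P$ and $\Sdot<\infty$. The phase space velocity is $v=F-D\nabla\log P$, and we call $f=D^{-1}v$ the thermodynamic force. For smooth one-forms $\phi$ and $\psi$, let
\begin{equation}
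J(\phi)=\int_0^\tau\!\phi\circ\dd x,\qquad Q(\phi,\psi)=\int_0^\tau\!\phi\cdot D\psi\,\dd t,
\end{equation}
and $Q(\phi)=Q(\phi,\phi)$. Then $\Delta S=J(f)$ and $\av{Q(f)}=\Sdot\tau$.

We assume from now on that the observed coordinates are recorded continuously. If $\phi$ involves only these coordinates, both $J(\phi)$ and $Q(\phi)$ are measurable without knowing $D$, because $2Q$ is the quadratic variation of $J$. The analogue of Eq.~\eqref{eq:score}, obtained from short clips with log-odds $\int\phi\circ\dd x$, is
\begin{equation}
\Sh(\phi)=2J(\phi)-Q(\phi)=R(\phi)+2\xi(\phi).
\end{equation}
Here $\xi(\phi)=J(\phi)-Q(\phi,f)$ is the noise on the current, and
\begin{equation}
R(\phi)=Q(f)-Q(\phi-f)
\end{equation}
is the dissipation \emph{resolved} by $\phi$ along the trajectory. The counterpart of Theorem~\ref{thm:main} is
\begin{equation}
\av{e^{\xi(\phi)-Q(\phi)}}\le1. \label{eq:LZ}
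\end{equation}
This is a direct consequence of the forward-backward martingale decomposition of Lyons and Zheng~\cite{lyons}. It implies Theorem~\ref{thm:ft} for $\Sh(\phi)$, with $S_*=\Sh(f)$ (Appendix~\ref{app:brownian}).

The SFI estimate of the current maximizes $\Sh$ over linear combinations $\phi_\theta=\sum_\alpha\theta_\alpha\phi_\alpha$ of $N$ one-forms. Write $\Qm_{\alpha\alpha'}=Q(\phi_\alpha,\phi_{\alpha'})$, $J_\alpha=J(\phi_\alpha)$ and $\xi_\alpha=\xi(\phi_\alpha)$. When $\Qm$ is invertible, the maximizer is $\hat\theta=\Qm^{-1}J$. Its target is the projection $\theta^\tau$ of $f$ along the trajectory, which maximizes $R$. The squared error is
\begin{equation}
\chi=(\hat\theta-\theta^\tau)\cdot\Qm(\hat\theta-\theta^\tau)=\xi\cdot\Qm^{-1}\xi .
\end{equation}
In the notation of Ref.~\cite{FR}, $N=N_b$, the maximum of $\Sh$ is $\tau\hat{\Sdot}_b$, and $\chi=\tau(\hat v-v^\tau)D^{-1}(\hat v-v^\tau)$. Thus $\chi$ includes the term that was left uncontrolled there.

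\begin{theorem}\label{thm:sfi}
(a) If $\av{\Qm}$ is finite and invertible, then for every $\kappa\ge1$,
\begin{equation}
\av{\chi\,\mathbf 1_{\{\Qm\ge\av{\Qm}/\kappa\}}}\le N\min\{2\kappa,\ 4\log(1+\kappa)\}. \label{eq:sfi}
\end{equation}
(b) If $\hat\phi$ maximizes $\Sh$ over a fixed list $\phi_1,\dots,\phi_K$, then
\begin{equation}
\big\langle Q(\hat\phi-f)\big\rangle\le2\min_k\av{Q(\phi_k-f)}+16\log K .
\end{equation}
\end{theorem}

For $\kappa$ close to one, Eq.~\eqref{eq:sfi} recovers as an upper bound the value $2N$ proposed in Ref.~\cite{FR}. A poorly sampled Gram matrix costs only a logarithm. If $f$ lies in the span of the basis, then
\begin{equation}
\tau\hat{\Sdot}_b=Q(f)+2\xi(f)+\chi,\qquad\av{\xi(f)^2}\le2\Sdot\tau .
\end{equation}
On the event in Eq.~\eqref{eq:sfi}, at fixed $\kappa$, the estimate therefore differs from the dissipation $Q(f)$ along the trajectory by $O(N+\sqrt{\Sdot\tau})$ on average. Part (b) applies to nonlinear models and needs no condition on the sampling.

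\section{The dissipation needed to detect a current}
\label{sec:thresholds}

We now ask whether another method could work with less dissipation. Fix $\tau$ and $\delta<1/4$, and let $\ell=\log(1/\delta)$. A test based on the observed coordinates is \emph{valid} if it rejects equilibrium with probability at most $\delta$ for every system~\eqref{eq:langevin} with $v=0$, whatever its hidden coordinates. A family of observable one-forms \emph{resolves} $\sigma$ in a given system if, for some fixed member $\phi$, the event $R(\phi)\ge\sigma$ has probability at least $1-\delta$.

For the span of a basis, we include in this event the condition
\begin{equation}
\Qm\ge Q_0,\qquad\operatorname{Tr}\Qm\le\kappa NQ_0, \label{eq:gram}
\end{equation}
where the numbers $Q_0>0$ and $\kappa\ge1$ are chosen in advance. The case $\kappa=1$ describes a basis that is orthonormal along the trajectory, up to a common factor.

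\begin{theorem}\label{thm:thresholds}
(a) For any list of $K$ one-forms, there is a valid test that rejects equilibrium with probability at least $1-2\delta$ whenever the list resolves
\begin{equation}
\sigma=4\big(\sqrt{\log K+\ell}+\sqrt\ell\,\big)^2 .
\end{equation}
(b) The same holds for the span of any $N$ one-forms, with $\sigma$ the smaller of
\begin{equation}
\begin{gathered}
(2\kappa\sqrt N+6\ell)(\sqrt N+3),\\
8N\log(1+\kappa)+24\ell .
\end{gathered}\label{eq:sigmaN}
\end{equation}
(c) Let $0<\varepsilon<1$. For all large $K$ there is a list such that every valid test rejects with probability at most $2\delta$ on some system in which the list resolves $(4-\varepsilon)\log K$. For all large $N$ there is a basis, with $\kappa=1$, for which the same holds with $(2-\varepsilon)N$.
\end{theorem}

The worst-case thresholds are therefore $4\log K$ and, for an orthonormal basis, $2N$, to leading order (Appendix~\ref{app:thresholds}).

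The second threshold has no counterpart for $N$ independent drifted Brownian motions. There one can subtract the bias $2N$ and detect a dissipation of order $\sqrt N$~\cite{ingster}. With hidden variables this subtraction can remove the signal too. Our example consists of beads in moving traps whose hidden motion suppresses the fluctuations of the net displacement. The missing fluctuations are replaced by true drifts, and the recording is statistically indistinguishable from free diffusion.

The first threshold connects to the decomposition $C=(\Sdot+G)/4$ of the capacity into entropy production and inflow rate~\cite{FR}. On a torus, $e^{\Sh(f)/4}$ is the likelihood ratio between the true dynamics and the equilibrium dynamics with force $F-v$ (Appendix~\ref{app:brownian}). It is the optimal statistic against this one model, and its logarithm grows at rate $\Sdot/4$. By Eq.~\eqref{eq:ft1}, it has mean at most one under every other equilibrium model as well. So $\Sdot/4$ is the rate at which a trajectory accumulates evidence against all equilibrium models at once.

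\section{Discussion}

We have shown that the entropy produced along a steady-state trajectory can be bounded from below, at a prescribed confidence, with no information about relaxation. The cost of fitting depends on the complexity of the model, and not on the number or the time scales of the hidden variables.

Several special cases and tools have precedents. At equilibrium, Theorem~\ref{thm:main} gives Gaussian tails for bounded currents, as in the Carne-Varopoulos bound~\cite{carne}. For independent states, it is a bound on directed walks in tournaments due to Sah, Sawhney and Zhao~\cite{sah}. We are not aware of an earlier statement for general Markov processes, or of Eq.~\eqref{eq:ft2}. The symmetrized dynamics is known as the natural equilibrium reference of an irreversible process~\cite{dechant,wolfer}, and symmetrized tilted generators underlie Ref.~\cite{bebonrohde}. The steps from an exponential inequality to tests~\cite{ramdas}, information bounds~\cite{russo}, model selection~\cite{barron} and self-normalized estimates~\cite{pena} are standard. The cost of detecting nonequilibrium under a minimal gap between frames is studied in Ref.~\cite{aznagulov}.

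Our results have four main limitations. They assume stationarity and time-even variables, so they do not cover inertial systems. The confidence bounds concern the entropy produced during the recording, which can differ greatly from $\Sdot\tau$ in a slowly mixing system. The list of models in Eq.~\eqref{eq:conf} must be chosen before the data are seen. Finally, the systems that establish the threshold $2N$ also dissipate in unresolved variables, and we have not determined the threshold when $f$ is known to lie in the span of the basis.

\appendix

\section{Proof of the clip inequality}
\label{app:main}

Clips and states take values in standard Borel spaces. Let $\gamma^-$ and $\gamma^+$ be the initial and final states of a clip. Reversal exchanges them, and by stationarity they have the same law $\pi$. Given $\gamma_1,\dots,\gamma_i$, the next clip has law $\mu(\,\cdot\,|\gamma^-=\gamma_i^+)$. These are the only properties of the process that we use.

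If $h\ge0$ satisfies $\bar h=h$, the symmetry of $\mu+\bar\mu$ gives
\begin{equation}
\int hw\,\dd\mu=\frac12\int h\,(pw+\bar p\bar w)\,\dd(\mu+\bar\mu)\le\int h\,\dd\mu .
\end{equation}
Take $h=|u(\gamma^-)||u(\gamma^+)|$, with $u$ in the complex space $L^2(\pi)$. By Cauchy-Schwarz,
\begin{equation}
\int|u(\gamma^-)||u(\gamma^+)|\,w\,\dd\mu\le\|u\|^2. \label{eq:radius}
\end{equation}
Applying this to $|u|+|u'|$ shows that
\begin{equation}
(u,Au')=\int u(\gamma^-)^*\,u'(\gamma^+)\,w\,\dd\mu
\end{equation}
defines a bounded operator $A$. Equation~\eqref{eq:radius} gives $|(u,Au)|\le\|u\|^2$. Moreover, $(Au)(x)$ is the mean of $w(\gamma)u(\gamma^+)$ given $\gamma^-=x$. The Markov property therefore yields
\begin{equation}
\Big\langle\prod_{i=1}^nw(\gamma_i)\Big\rangle=(1,A^n1).
\end{equation}

It remains to apply the power inequality~\cite{berger}, whose short proof we recall. Call an operator $T$ accretive if $\operatorname{Re}(u,Tu)\ge0$ for all $u$. Sums of accretive operators are accretive, and so are their inverses when they exist. For $|z|<1$ we have $\operatorname{Re}(u,(1-zA)u)\ge(1-|z|)\|u\|^2$, so $1-zA$ is accretive and invertible. For $0<r<1$, partial fractions give
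\begin{equation}
(1-r^nA^n)^{-1}=\frac1n\sum_{k=1}^n\big(1-re^{2\pi ik/n}A\big)^{-1}.
\end{equation}
Hence $1-r^nA^n$ is accretive, and $r^n(1,A^n1)\le1$. Letting $r\to1$ proves Theorem~\ref{thm:main}.

\section{Fluctuation inequalities and the universal bound}
\label{app:inferred}

In all the weights below, we set $w=0$ on the $\mu$-null set where $p=0$.

\subsection{Proof of Theorem~\ref{thm:ft}}

Let $m=2p-1$. The averages of $4\log2p$ and of $s$ over the two orientations of a clip are, respectively,
\begin{equation}
\sum_{k\ge1}\frac{2m^{2k}}{k(2k-1)}\qquad\text{and}\qquad\sum_{k\ge1}\frac{2m^{2k}}{2k-1}.
\end{equation}
This gives $\av{S_*}\le\Sdot\tau$. Equation~\eqref{eq:ft1} is Theorem~\ref{thm:main} with $w=q/p$.

For Eq.~\eqref{eq:ft2}, take $w=e^{-\beta s}(2q)^a$ with $a=4\beta(1-\beta)$. Then
\begin{equation}
pw+\bar p\bar w=p^{1-\beta}\bar p^{\,\beta}(2q)^a+\bar p^{\,1-\beta}p^\beta(2\bar q)^a .
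\end{equation}
This vanishes if $p\bar p=0$, and equals $2\sqrt{p\bar p}\le1$ if $\beta=1/2$. Otherwise let $c=|1-2\beta|$, so that $a=1-c^2$, and note that
\begin{equation}
p^{1-\beta}\bar p^{\,\beta}=\frac{e^{(1-2\beta)s/2}}{2\cosh(s/2)}.
\end{equation}
H\"older's inequality with exponents $1/c^2$ and $1/a$, together with $q+\bar q=1$, gives
\begin{equation}
pw+\bar p\bar w\le\frac{[\cosh(s/2c)]^{c^2}}{\cosh(s/2)}\le1.
\end{equation}
The last step holds because $x^{-2}\log\cosh x$ decreases on $x>0$.

For Eq.~\eqref{eq:second}, let $X=(\Sh(q_\theta)-S_*)/4$. Its positive part is integrable, since $\Sh\le4n\log2$ and $S_*$ is integrable. If $\theta$ is replaced by an independent copy, the mean of $e^X$ is at most one by Eq.~\eqref{eq:ft1}. The Donsker-Varadhan inequality then bounds $\av X$ by the mutual information between $\theta$ and the full sequence of clips. This equals $I(\theta;Y)$, because $\theta$ depends on the clips only through $Y$.

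\subsection{Proof of Theorem~\ref{thm:universal}}

Let $0<\beta<1/2$. Let $\hat s$ be a function of the recorded clip, odd under reversal, with $\sup|\hat s|<\log[(1-\beta)/\beta]$. Define
\begin{equation}
B=\frac{1-\beta-\beta e^{-\hat s}}{1-2\beta}>0,\qquad g=\hat s+\frac{\log B}{\beta},
\end{equation}
and $w=e^{\beta(g-s)}$. The weighted inequality of arithmetic and geometric means gives
\begin{equation}
pw=B\,p^{1-\beta}(\bar pe^{\hat s})^\beta\le B\big[(1-\beta)p+\beta\bar pe^{\hat s}\big].
\end{equation}
Add the same inequality for the reversed clip. The coefficient of $p$ is $(1-\beta)B+\beta\bar Be^{-\hat s}=1$, and likewise for $\bar p$. Theorem~\ref{thm:main} thus gives
\begin{equation}
\av{e^{\beta[\sum_ig(\gamma_i)-\Delta S]}}\le1. \label{eq:tight}
\end{equation}

Choose a countable algebra, closed under reversal, that generates the Borel sets of recorded clips. Enumerate all admissible pairs $(\beta_k,\hat s_k)$ with $\beta_k$ rational and $\hat s_k$ a rational-valued simple function on this algebra. Set
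\begin{equation}
S_\delta=\sup_{k\ge1}\Big[\sum_{i=1}^ng_k(\gamma_i)-\frac1{\beta_k}\log\frac{k(k+1)}{\delta}\Big].
\end{equation}
By Eq.~\eqref{eq:tight}, the $k$th term exceeds $\Delta S$ with probability at most $\delta/[k(k+1)]$. Summing over $k$ proves (a).

The ergodic theorem gives $\liminf S_\delta/n\ge\sup_k\av{g_k}$ almost surely. At fixed $\hat s$, as $\beta\to0$, the function $g$ converges uniformly to $\hat s+1-e^{-\hat s}$, the objective used in Ref.~\cite{kim}. Consider a finite partition from the algebra that is closed under reversal. On each cell $E$ with $\nu(E)>0$, let $\hat s$ tend to $\log[\nu(E)/\bar\nu(E)]$, which may be infinite. The mean of $1-e^{-\hat s}$ has a nonnegative limit, and the mean of $\hat s$ tends to the relative entropy on the partition. The supremum over such partitions is $D_{\rm KL}(\nu\|\bar\nu)$~\cite{pinsker}. This proves (b).

\section{Error bounds for Brownian dynamics}
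\label{app:brownian}

\subsection{Forward and backward martingales}

The generator of Eq.~\eqref{eq:langevin} is
\begin{equation}
\mathcal L=P^{-1}\nabla\!\cdot\!(PD\nabla)+v\cdot\nabla,\qquad\nabla\!\cdot\!(Pv)=0.
\end{equation}
Its formal adjoint $\mathcal L^\dagger$ in $L^2(P)$ has $-v$ in place of $v$. Let $T_t$ be the transition semigroup. Testing the backward Kolmogorov equation against a smooth, compactly supported function $u$ gives $T_t^*u-u=\int_0^tT_{t'}^*\mathcal L^\dagger u\,\dd t'$. The reversed process, whose semigroup is $T_t^*$, therefore solves the martingale problem for $\mathcal L^\dagger$.

The Stratonovich integral changes sign under reversal. Converting it to It\^o form in each direction gives
\begin{equation}
\begin{aligned}
J(\phi)&=M+Q(\phi,f)+U,\\
-J(\phi)&=M'-Q(\phi,f)+U,
\end{aligned}\label{eq:fb}
\end{equation}
where $U=\int_0^\tau P^{-1}\nabla\!\cdot\!(PD\phi)\,\dd t$. Here $M$ and $M'$ are the final values of a forward and a backward continuous local martingale, each with quadratic variation $2Q(\phi)$. Thus $\xi(\phi)=(M-M')/2$. Both $e^{M-Q(\phi)}$ and $e^{-M'-Q(\phi)}$ have mean at most one, and Cauchy-Schwarz gives Eq.~\eqref{eq:LZ}. If $\av{Q(\phi)}<\infty$, we also obtain $\av{\xi(\phi)}=0$ and $\av{\xi(\phi)^2}\le2\av{Q(\phi)}$. In particular, $\langle\Sh(f)\rangle=\Sdot\tau$.

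Equation~\eqref{eq:LZ} applied to $(\phi-f)/2$ is Eq.~\eqref{eq:ft1}, and Eq.~\eqref{eq:second} follows by the Donsker-Varadhan inequality as before. For Eq.~\eqref{eq:ft2}, apply it to $\psi=2\beta(1-\beta)\phi-\beta f$ and use
\begin{equation}
\frac{Q(\psi,\psi+f)}{\beta(1-\beta)}=Q(\phi)-Q\big((1-2\beta)\phi-f\big)\le Q(\phi).
\end{equation}

For $\phi=f$ we have $U=0$ in Eq.~\eqref{eq:fb}, so $\Sh(f)/4=M/2+Q(f)/4$. On a torus, Girsanov's theorem identifies this as the log-likelihood ratio of the force $F$ against $F-v$.

\subsection{Proof of Theorem~\ref{thm:sfi}}

(a) A fixed linear change of basis leaves $\chi$ unchanged, so we may assume that $\av{\Qm}$ is the identity. Average Eq.~\eqref{eq:LZ} for $\phi_\theta$ over independent centered Gaussian $\theta_\alpha$ of variance $\rho/2$:
\begin{equation}
\av{\det(1+\rho\Qm)^{-1/2}\,e^{\xi\cdot(\Qm+1/\rho)^{-1}\xi/4}}\le1.
\end{equation}
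Jensen's inequality and the concavity of $\log\det$ give
\begin{equation}
\av{\xi\cdot(\Qm+1/\rho)^{-1}\xi}\le2N\log(1+\rho).
\end{equation}
On the event $\Qm\ge1/\kappa$ we have $\Qm+1/\rho\le(1+\kappa/\rho)\Qm$. The left-hand side of Eq.~\eqref{eq:sfi} is therefore at most $2N(1+\kappa/\rho)\log(1+\rho)$. Take $\rho\to0$ or $\rho=\kappa$.

(b) Let $\psi_k=\phi_k-f$, $\hat\psi=\hat\phi-f$ and
\begin{equation}
Z=\max_k\big[2\xi(\psi_k)-Q(\psi_k)/2\big].
\end{equation}
Equation~\eqref{eq:LZ} for $\psi_k/4$ gives $\av{e^{Z/8}}\le K$, so $\av Z\le8\log K$. We have $\Sh(\phi_k)-\Sh(f)=2\xi(\psi_k)-Q(\psi_k)$. The maximality of $\hat\phi$ thus implies, for every $k$,
\begin{equation}
Q(\hat\psi)/2\le Z+Q(\psi_k)-2\xi(\psi_k).
\end{equation}
Averaging, for any $k$ with $\av{Q(\psi_k)}<\infty$, proves the claim.

\section{Detection thresholds}
\label{app:thresholds}

\subsection{The tests}

For constants $a,t>0$ we have $R(t\phi)=tR(\phi)+t(1-t)Q(\phi)$. Apply Eq.~\eqref{eq:LZ} to $-at\phi$. By Markov's inequality, with probability at least $1-\delta$,
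\begin{equation}
\Sh(t\phi)\ge tR(\phi)+t(1-t-2at)Q(\phi)-2\ell/a. \label{eq:power}
\end{equation}

(a) Take $t=1/(1+2a)$, and reject equilibrium if $\max_k\Sh(t\phi_k)\ge4(\log K+\ell)$. This test is valid by Eq.~\eqref{eq:ft1} and a union bound. By Eq.~\eqref{eq:power}, it rejects with probability at least $1-2\delta$ if the list resolves
\begin{equation}
(1+2a)(4\log K+4\ell+2\ell/a).
\end{equation}
The choice $2a=\sqrt{\ell/(\log K+\ell)}$ gives the stated value.

(b) Let $r>0$ and $\rho=r/Q_0$. Reject equilibrium if
\begin{equation}
\max_\theta\Big[\Sh(\phi_\theta)-\frac{|\theta|^2}{\rho}\Big]-2\log\det(1+\rho\Qm)\ge4\ell .
\end{equation}
The left-hand side is four times the logarithm of the average of $e^{\Sh(\phi_\theta)/4}$ over independent centered Gaussian $\theta_\alpha$ of variance $2\rho$. The test is therefore valid by Eq.~\eqref{eq:ft1}.

Under Eq.~\eqref{eq:gram}, we have $|\theta|^2/\rho\le Q(\phi_\theta)/r$ and $\log\det(1+\rho\Qm)\le N\log(1+\kappa r)$. Use Eq.~\eqref{eq:power} with $t=1/(1+2a+1/r)$, for which the terms in $Q(\phi)$ cancel. The test rejects with probability at least $1-2\delta$ if the span resolves
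\begin{equation}
(1+2a+1/r)\big[2N\log(1+\kappa r)+4\ell+2\ell/a\big].
\end{equation}
Taking $a=1$, and either $r=N^{-1/2}$ or $r=1$, gives Eq.~\eqref{eq:sigmaN}.

\subsection{Optimality for a list}

The equilibrium reference is free Brownian motion on a $K$-dimensional torus, with $D=1$. System $k$ has a constant force of magnitude $a$ along axis $k$, where $a^2\tau=\sigma=(4-\varepsilon)\log K$. In this system $\phi_k=a\,\dd x_k$ equals $f$, so $R(\phi_k)=\sigma$.

Under the reference law, the likelihood ratios $\Lambda_k$ are independent and log-normal, with $\av{\Lambda_k^r}=e^{r(r-1)\sigma/4}$. For independent centered variables and $1\le r\le2$, the von Bahr-Esseen inequality~\cite{vonbahr} states that $\av{|\sum_kX_k|^r}\le2\sum_k\av{|X_k|^r}$. Hence
\begin{equation}
\Big\langle\Big|\frac1K\sum_k\Lambda_k-1\Big|^r\Big\rangle\le4K^{(r-1)[r(1-\varepsilon/4)-1]}.
\end{equation}
For $r>1$ close enough to one, this tends to zero as $K\to\infty$. The rejection probability of a valid test, averaged over $k$, is thus at most $\delta+o(1)$. This proves the first half of (c).

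The same list shows that the constant in Eq.~\eqref{eq:second} is optimal for Brownian dynamics. Under the reference law, with $a^2\tau=4\log K$, the mean of $\max_k\Sh(\phi_k)$ is $(4-o(1))\log K$. The selected index carries at most $\log K$ nats.

\subsection{Optimality for a basis}

Choose $\tau'>\tau$ with $2\tau/\tau'>2-\varepsilon/2$. For $\lambda>0$, set $\omega_j=2\pi j/\tau'$ and $c_j=4\lambda^2/[\tau'(\lambda^2+\omega_j^2)]$. Poisson summation gives the uniformly convergent series
\begin{equation}
\frac2{\tau'}+\sum_{j\ge1}c_j\cos\omega_jt=\sum_{k\in\mathbb Z}\lambda e^{-\lambda|t+k\tau'|}. \label{eq:poisson}
\end{equation}

Consider an observed coordinate $y$ on a circle, and hidden coordinates $u\in\mathbb R$ and $z_1,\dots,z_m\in\mathbb C$. For $0<\eta<1$, let
\begin{equation}
\begin{aligned}
\dd u&=-\lambda u\,\dd t+\sqrt{2(1-\eta)}\,\dd W,\\
\dd z_j&=(i\omega_j-\eta)z_j\,\dd t+\sqrt{2\eta c_j}\,\dd W_j,\\
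\dd y&=(\theta+\zeta)\,\dd t+\dd u+\sqrt{2\eta}\,\dd W',
\end{aligned}
\end{equation}
where $\zeta=\sum_j\operatorname{Re}z_j$. The processes $W$, $W'$, $\operatorname{Re}W_j$ and $\operatorname{Im}W_j$ are independent standard Brownian motions. Here $u$ is the displacement of a bead from a trap that moves at velocity $\theta+\zeta$.

The diffusion matrix is constant and positive definite, with $D_{yy}=1$ and $D_{yu}=D_{uu}=1-\eta$. In the steady state, $y$ is uniform and independent of the Gaussian variables $u$ and $z_j$. The variance of $u$ is $(1-\eta)/\lambda$. It follows that $v_y=\theta+\zeta$.

Now draw the constant $\theta$ from a centered Gaussian law of variance $2/\tau'$. Then $\dot y$ is a centered Gaussian noise, independent of $y(0)$. Its covariance is that of free diffusion plus the continuous kernel
\begin{equation}
e(t)=\frac2{\tau'}+\sum_{j=1}^mc_je^{-\eta|t|}\cos\omega_jt-(1-\eta)\lambda e^{-\lambda|t|}. \label{eq:kernel}
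\end{equation}
As $m\to\infty$ and $\eta\to0$, this converges uniformly on $|t|\le\tau$ to the sum of the terms $k\ne0$ in Eq.~\eqref{eq:poisson}. Since $\tau'>\tau$, that sum vanishes uniformly as $\lambda\to\infty$. We can therefore choose $\lambda$, $m$ and $\eta$ so that $|e(t)|\le1/(N\tau)$ for $|t|\le\tau$.

Let $e_i$ be the eigenvalues of the operator with kernel $e(t-t')/2$ on $L^2[0,\tau]$. They satisfy $\sum_ie_i^2\le1/(4N^2)$. The relative entropy of the law of $y$ with respect to free Brownian motion is
\begin{equation}
\frac12\sum_i\big[e_i-\log(1+e_i)\big]\le\frac12\sum_ie_i^2\le\frac1{8N^2}.
\end{equation}
Take $N$ independent copies, with independent drifts $\theta_\alpha$. By Pinsker's inequality, the law of the recording, averaged over $\theta$, is within $1/(4\sqrt N)$ of free Brownian motion in total variation. The averaged rejection probability of a valid test is thus at most $\delta+1/(4\sqrt N)$.

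Finally, take the basis $\phi_\alpha=\dd y_\alpha$. Then $\Qm$ is $\tau$ times the identity, so Eq.~\eqref{eq:gram} holds with $Q_0=\tau$ and $\kappa=1$. In the system with drifts $\theta$,
\begin{equation}
R(\phi_\theta)=\tau|\theta|^2+2\sum_\alpha\theta_\alpha\int_0^\tau\zeta_\alpha\,\dd t .
\end{equation}
By Eq.~\eqref{eq:kernel}, the covariance of $\zeta_\alpha$ is at most $e(t)+\lambda e^{-\lambda|t|}$, so each integral has variance at most $3\tau$. Hence $R(\phi_\theta)$ has mean $\tau|\theta|^2$ and variance at most $12\tau|\theta|^2$.

By Chebyshev's inequality, for large $N$ the basis resolves $(2-\varepsilon)N$ in every system with $\tau|\theta|^2\ge(2-\varepsilon/2)N$. These values of $\theta$ have probability tending to one, because $\tau|\theta|^2/N\to2\tau/\tau'$. For at least one of them, the test rejects with probability at most $2\delta$. This completes the proof of Theorem~\ref{thm:thresholds}.

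\end{document}
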